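# Basis-Free Scoring of Hierarchical Forecasts: Strict Propriety, Unbiased Estimation and Minimal Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that linear constraints confine $n$ time series to a subspace of dimension $m$. The log score ranks coherent forecasts in the same way in every basis of this subspace, but it needs a density and is improper once incoherent forecasts are admitted. The energy score remains proper and can be estimated without bias from simulated draws, but its rankings depend on the basis. We construct a scoring rule with the advantages of both, from covariance matrices of $N\ge m+1$ points. It is strictly proper for all distributions, coherent or not, that have a moment of some positive order and put polynomially small mass near affine subspaces of dimension $m-1$. Discrete forecasts are excluded. For coherent forecasts and outcomes, a change of basis shifts the score by the same constant as it shifts the log score. For $m\ge2$, under a local integrability condition, no nontrivial proper basis-free rule can be estimated without bias from fewer than $m+1$ draws, and we find all those that use exactly $m+1$. For coherent Gaussian forecasts and data, we derive the divergence of the new score and show that it tends to the Kullback–Leibler divergence as $N$ grows.

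**Keywords:** Forecast Reconciliation, Scoring Rules, Fair Scores, Affine Invariance, Generalised Variance.

## 1 Introduction

Sales, electricity generation and national accounts are all forecast at several levels of aggregation. Forecasts made separately for each series rarely add up, and reconciliation adjusts them so that they do (Hyndman et al., 2011; Wickramasuriya et al., 2019). Panagiotelis et al. (2023) extended reconciliation to predictive distributions and proposed choosing its weights by minimising a scoring rule. The scoring rule then determines both which forecast is produced and whether it is judged an improvement.

Their analysis leaves the choice of rule in an awkward position. The log score is improper when incoherent forecasts compete with coherent ones (their Theorem 5.1; numbering refers to the version of 20 May 2022). The energy score is proper in that comparison, and it has the unbiased Monte Carlo estimate that their algorithm needs. However, it can prefer one coherent forecast on the bottom-level series and another on the full hierarchy, although both descriptions carry the same information. The log score cannot do this (their Appendix C and Table 2). Later work has taken one side or the other. Wickramasuriya (2024) uses the log score only among coherent forecasts, and Nugteren et al. (2026) avoid it.

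Several known constructions have some of the required properties. Kanamori and Fujisawa (2014) study affine invariant scores that need a density, and Bolin and Wallin (2023) construct scores that are invariant to a common change of scale. The score of Dawid and Sebastiani (1999) is affine invariant, but it sees only two moments and needs a nonsingular covariance matrix. Siegert et al. (2019) and Leutbecher and Baran (2024) estimate the log score from an ensemble, with no bias provided the ensemble is Gaussian. Closest to our construction, Pronzato et al. (2017, 2019) measure dispersion by the $m$th elementary symmetric function of the eigenvalues of the covariance matrix. They prove concavity properties and derive divergences that allow singular distributions, but these again depend on two moments only.

In this paper we show that the choice between the log score's invariance and the energy score's propriety can be avoided. First, we apply the same symmetric function to the covariance matrix of a *finite sample*, take its logarithm, and only then take the expectation. This order of operations produces a strictly proper score, for every sample size $N\ge m+1$, on a class that includes the usual continuous forecasts, coherent or not. The score has an unbiased estimate and ranks coherent forecasts identically in all bases. Second, for $m\ge2$ and locally integrable estimates, we prove that $m+1$ draws are necessary. The basis dependence of the energy score is therefore shared by every nontrivial proper kernel score of this kind. Third, we classify the basis-free rules that attain the bound. Fourth, we compare the new score with the log score for Gaussian forecasts, and show that it supplies unbiased gradients for score optimisation in that case when $N\ge m+4$.

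Two general ideas are borrowed. One is the correspondence between proper scores and concave functionals (Gneiting and Raftery, 2007). The other is to prove concavity of a functional of several draws by checking a kernel in two arguments at a time, as in Bilyk et al. (2022) and, for matroid rank functions, Dughmi (2011). This check fails for squared simplex volumes (see Bilyk et al., 2023). Our main technical result is that it succeeds for the logarithm of their sum.

Section 2 describes the results informally and Section 3 gives definitions. Section 4 constructs the score and proves strict propriety. Section 5 contains the lower bound and the classification, Section 6 treats Gaussian forecasts, and Section 7 concludes. Longer proofs are in Appendix A.

## 2 Outline of Main Results

- The *log volume score* (**Definition 4.1**) measures the $m$-dimensional volume occupied by an ensemble, and how that volume changes when each member in turn is replaced by the outcome. It needs the number $m$ of bottom-level series and nothing else about the hierarchy.

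- Score differences between coherent forecasts are the same on the bottom level, on the full hierarchy and in any units (**Theorem 4.2**).

- The score is *strictly proper* for all forecasts that satisfy a regularity condition, whether coherent or not (**Theorem 4.3**). No parametric assumption is made.

- For $m\ge2$, a nontrivial proper basis-free rule needs at least $m+1$ draws (**Theorem 5.1**). With exactly $m+1$ draws there is a one-parameter family of such rules, and only the log volume score leaves score differences unchanged (**Theorem 5.2**). Both results assume local integrability.

- For coherent Gaussian forecasts and data, the score penalises small errors in the mean as the log score does, to second order. For small errors in the shape of the covariance matrix it gives at least two thirds of that penalty (**Theorem 6.1**).

Table 1: *Properties of three scoring rules. The last row refers to the forecasts of Definition 3.1.*

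| Rule | Coherent v incoherent | Coherent rankings free of basis | Unbiased estimate from draws |
|---|---|---|---|
| Log score | Not proper | Yes | No |
| Energy score | Strictly proper | No | Yes, from 2 draws |
| Log volume score | Strictly proper | Yes | Yes, from $N\ge m+1$ draws |

## 3 Hierarchical Forecasts and Scoring Rules

### 3.1 Forecasts

Observations satisfy $y=Sb$, where $b\in\mathbb R^m$ and $S$ is an $n\times m$ matrix of rank $m\ge1$. The column space of $S$ is the coherent subspace $\mathfrak s$. A forecast is a Borel probability measure on $\mathbb R^n$, and it is *coherent* if it gives probability one to $\mathfrak s$. We write $gP$ for the image of $P$ under a map $g$. A *flat* is an affine subspace.

**Definition 3.1** (Regular forecasts). The class $\mathcal P_m$ consists of the laws of random vectors $X$ for which there are $C,\eta>0$ with
$$\mathrm E\|X\|^\eta\le C\qquad\text{and}\qquad \Pr\{\operatorname{dist}(X,F)\le\varepsilon\}\le C\varepsilon^\eta$$
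for all $\varepsilon>0$ and all flats $F$ of dimension at most $m-1$.

The class is convex. It contains every law that has a moment of positive order and a bounded density on a flat of dimension at least $m$. To see this, note that such a law gives mass $O(\varepsilon^m)$ to balls of radius $\varepsilon\le1$. A covering argument bounds the probability above by $O(R^{m-1}\varepsilon)+\Pr(\|X\|>R)$, and we take $R=\varepsilon^{-1/m}$.

Thus $\mathcal P_m$ contains nonsingular Gaussian, Student $t$ and smoothed bootstrap base forecasts, together with their linear reconciliations of rank $m$. It contains no discrete distributions.

### 3.2 Scoring rules

A scoring rule assigns a loss $K(P,y)$ to forecast $P$ and outcome $y$. Write $K(P,Q)=\int K(P,y)\,dQ(y)$, and define the *divergence*
$$\operatorname{div}(P,Q)=K(P,Q)-K(Q,Q).$$
The rule is *proper* on a class if the divergence is nonnegative there, and *strictly proper* if it is positive whenever $P\ne Q$. It is *nontrivial* if the divergence is not identically zero.

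**Definition 3.2** (Number of draws). A rule *uses $N$ draws* if there is a Borel function $k$ such that
$$K(P,y)=\mathrm E\,k(X_1,\dots,X_N;y)$$
for every $P$ in the class and every $y$, where the $X_i$ are independent with law $P$.

Then $k$ is an unbiased estimate of the score. If $K$ is proper, $k$ is a fair ensemble score in the sense of Ferro (2014). A larger ensemble can be used by averaging $k$ over subsets of size $N$. Kernel scores use two draws. They include the energy score and the variogram score of Scheuerer and Hamill (2015).

**Definition 3.3** (Basis-free rules). An invertible affine map $g$ is a *symmetry* of $K$ if there are a constant $c_g>0$ and a function $a_g$ such that
$$K(gP,gy)=c_gK(P,y)+a_g(y)$$
for all $P$ and $y$. A rule on $\mathbb R^m$ is *basis-free* if every invertible affine map of $\mathbb R^m$ is a symmetry.

This is the usual equivalence of scoring rules, and it preserves all rankings by average score. A rule for coherent forecasts is regarded as a rule on $\mathbb R^m$ through $y=Sb$.

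## 4 Construction of the Log Volume Score

### 4.1 Definition and change of basis

Fix $N\ge m+1$. For $x_1,\dots,x_N\in\mathbb R^n$ with mean $\bar x$, let
$$W=\sum_{i=1}^N(x_i-\bar x)(x_i-\bar x)',\qquad h(x_1,\dots,x_N)=\tfrac12\log e_m(W).$$
Here $e_m(W)$ is the sum of the $m\times m$ principal minors of the scatter matrix $W$. Equivalently, it is the $m$th elementary symmetric function of the eigenvalues of $W$. When $n=m$ it is the determinant.

Let $D(x_0,\dots,x_m)$ be $m!$ times the $m$-dimensional volume of the simplex with these vertices. Then
$$e_m(W)=\frac1N\sum_{|I|=m+1}D(x_I)^2,\tag{1}$$
where $I$ runs over subsets of $\{1,\dots,N\}$ (compare Pronzato et al., 2017). To verify this, fix a set of $m$ coordinates and let $v_i$ consist of a one followed by those coordinates of $x_i$. The corresponding principal minor of $W$ is $N^{-1}\det\sum_iv_iv_i'$. Expand it by the Cauchy–Binet formula and sum over the sets of coordinates.

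**Definition 4.1** (Log volume score). Let
$$k(x_1,\dots,x_N;y)=\sum_{i=1}^N h(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_N)-(N-1)\,h(x_1,\dots,x_N).\tag{2}$$
The log volume score is its expectation under independent draws from $P$:
$$\mathrm{LVS}_{m,N}(P,y)=N\,\mathrm E\,h(y,X_2,\dots,X_N)-(N-1)\,\mathrm E\,h(X_1,\dots,X_N).$$

For $m=1$ and $N=2$ this is, up to a constant, the classical logarithmic kernel score $2\,\mathrm E\log\|X_1-y\|-\mathrm E\log\|X_1-X_2\|$.

**Theorem 4.2** (Estimation and change of basis). *Let $N\ge m+1$.*

*(a) For $P\in\mathcal P_m$ and every $y$, the estimate (2) is almost surely finite and has moments of all orders. The expected score is finite under every $Q\in\mathcal P_m$.*

*(b) Let $g(b)=a+Sb$, where $S$ is any $n\times m$ matrix of rank $m$. For every regular forecast $P$ on $\mathbb R^m$ and every $b\in\mathbb R^m$,*
$$\mathrm{LVS}_{m,N}(gP,gb)=\mathrm{LVS}_{m,N}(P,b)+\tfrac12\log\det(S'S).$$
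*The same identity holds almost surely for the estimate (2).*

*(c) Let $X\sim P\in\mathcal P_m$, and let $Z$ be independent of $X$ with a moment of positive order. If $P_\varepsilon$ is the law of $X+\varepsilon Z$, then $\mathrm{LVS}_{m,N}(P_\varepsilon,y)\to\mathrm{LVS}_{m,N}(P,y)$ as $\varepsilon\to0$.*

*Proof.* See Appendix A.1. □

The constant in (b) is the Jacobian term of the log score. Taking $n=m$ shows that the rule is basis-free. Part (c) marks the difference from the log score, which can be driven to $-\infty$ by adding ever smaller incoherent noise to a coherent forecast.

For coherent forecasts the estimate costs about as much as one linear regression. Let $b_1,\dots,b_N$ be the bottom-level draws, $W$ their scatter matrix and $b_0$ the outcome. Put $v_i=(1,b_i')'$ and $\ell_{ij}=v_i'(\sum_{l=1}^Nv_lv_l')^{-1}v_j$. The determinant formula for a rank-two update gives
$$k=\tfrac12\log\det W+\tfrac12\sum_{i=1}^N\log\{(1-\ell_{ii})(1+\ell_{00})+\ell_{i0}^2\}.$$

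### 4.2 Strict propriety

**Theorem 4.3** (Strict propriety). *For all $1\le m\le n$ and $N\ge m+1$, the rule $\mathrm{LVS}_{m,N}$ is strictly proper on $\mathcal P_m$. In particular, a regular coherent true distribution has a strictly smaller expected score than every other regular forecast, coherent or incoherent.*

The proof uses the symmetric multilinear form
$$H(\mu_1,\dots,\mu_N)=\int h\,d\mu_1\cdots d\mu_N,$$
which is finite on the linear span of $\mathcal P_m$ by Appendix A.1. Let $\mathcal N$ be the set of measures in this span with total mass zero. The first lemma is the source of propriety.

**Lemma 4.4** (Negativity). *If $\nu\in\mathcal N$ and $R_1,\dots,R_{N-2}\in\mathcal P_m$, then*
$$H(\nu,\nu,R_1,\dots,R_{N-2})\le0.$$

*Proof.* See Appendix A.2. □

A tie between two forecasts at first gives information only about ensembles drawn from those two forecasts. The second lemma transfers it to all ensembles.

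**Lemma 4.5** (Propagation of equality). *Let $P,Q\in\mathcal P_m$ and $\nu=Q-P$. Suppose that $H(\nu,\nu,R_1,\dots,R_{N-2})=0$ whenever every $R_i\in\{P,Q\}$. Then $H(\nu,R_1,\dots,R_{N-1})$ has the same value for all $R_1,\dots,R_{N-1}\in\mathcal P_m$.*

*Proof.* We show by induction on $j$ that $H(\nu,\nu,R_1,\dots,R_{N-2})=0$ when $j$ of the $R_i$ are arbitrary members of $\mathcal P_m$ and the rest lie in $\{P,Q\}$. The case $j=0$ is the hypothesis.

Suppose the claim holds for some $j<N-2$. Let $\mathbf R$ be a list of $N-3$ measures, of which $j$ are arbitrary and the rest lie in $\{P,Q\}$. For $R\in\{P,Q\}$, the bilinear form $-H(\cdot,\cdot,R,\mathbf R)$ is positive semidefinite on $\mathcal N$ by Lemma 4.4, and it vanishes at $(\nu,\nu)$. By the Cauchy–Schwarz inequality,
$$H(\nu,\Lambda-P,R,\mathbf R)=0\qquad\text{for all }\Lambda\in\mathcal P_m.$$
Subtracting the case $R=P$ from the case $R=Q$ gives $H(\nu,\Lambda-P,\nu,\mathbf R)=0$. By symmetry,
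$$H(\nu,\nu,\Lambda,\mathbf R)=H(\nu,\nu,P,\mathbf R)=0,$$
which completes the induction.

One more use of Cauchy–Schwarz gives $H(\nu,\Lambda-\Lambda^*,R_1,\dots,R_{N-2})=0$ for arbitrary $\Lambda,\Lambda^*,R_i\in\mathcal P_m$. The last $N-1$ arguments can therefore be changed one at a time without changing the value. □

*Proof of Theorem 4.3.* Let $P,Q\in\mathcal P_m$ and $\nu=Q-P$. Write $P^j$ for $j$ copies of the argument $P$. Since $H$ is symmetric and multilinear, the polynomial identity
$$Np^{N-1}q-(N-1)p^N-q^N=-(q-p)^2\sum_{j=0}^{N-2}(N-1-j)\,q^jp^{N-2-j}$$
gives
$$\operatorname{div}(P,Q)=-\sum_{j=0}^{N-2}(N-1-j)\,H(\nu,\nu,Q^j,P^{N-2-j}).\tag{3}$$
This is nonnegative by Lemma 4.4, so the rule is proper.

Suppose that the divergence is zero. Then every term of (3) vanishes and Lemma 4.5 applies. Call the common value in that lemma $\tau$. Let $\mathcal Z$ be the open set of $z=(z_1,\dots,z_{N-1})$ for which $z_1,\dots,z_m$ are affinely independent. The function
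$$T(z)=\int h(z,x)\,d\nu(x)$$
is continuous on $\mathcal Z$ (Appendix A.1). Taking $R_i$ uniform on a shrinking ball about $z_i$ shows that $T=\tau$ throughout $\mathcal Z$.

Fix a unit vector $\theta$ and a linear subspace $F$ of dimension $m-1$ orthogonal to it. Let $\Pi$ be the orthogonal projection onto $F^\perp$. Choose $z\in\mathcal Z$ with all its points in $F$. By (1),
$$h(z_1+w,\dots,z_{N-1}+w,x)=\log\|\Pi(x-w)\|+\text{constant}$$
for all $w$ and $x$. Hence $\int\log\|\Pi(x-w)\|\,d\nu(x)=\tau$ for every $w$. Integrating against $d\nu(w)$ gives
$$\iint\log\|\Pi(x-w)\|\,d\nu(x)\,d\nu(w)=0,$$
where the integral converges absolutely by Definition 3.1. Lemma A.1 now gives $\Pi P=\Pi Q$, so $\theta'X$ has the same law under $P$ and $Q$. As $\theta$ was arbitrary, $P=Q$ by the Cramér–Wold theorem. □

## 5 Limits of Basis-Free Evaluation

### 5.1 The smallest ensemble

In this subsection $m\ge2$. We work with the class $\mathcal D$ of distributions on $\mathbb R^m$ that have a bounded density of compact support. A rule that is proper on a larger class is also proper on $\mathcal D$. We assume the local integrability condition
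$$\sup_{\|y\|\le R}\ \int_{\|x_1\|,\dots,\|x_N\|\le R}|k(x;y)|\,dx<\infty\qquad\text{for every }R.\tag{4}$$

The lower bound needs much less than full invariance. An *aggregation map* replaces one series $b_i$ by $b_i+b_j$, where $j\neq i$, and leaves the others alone. This is the change of basis made when an aggregate of two series is used in place of one of its components.

**Theorem 5.1** (Minimal ensemble size). *Let $m\ge2$, and let $K$ be a nontrivial proper rule on $\mathcal D$ that uses $N$ draws and satisfies (4). If all translations and aggregation maps are symmetries of $K$, then $N\ge m+1$.*

*Proof.* See Appendix A.3. □

The log volume score attains this bound. To describe all basis-free rules that do so, put $f_0(t)=\log t$ and $f_s(t)=t^s/s$ for $s\ne0$. Define
$$K_s(P,y)=(m+1)\,\mathrm E f_s\{D(y,X_1,\dots,X_m)\}-m\,\mathrm E f_s\{D(X_0,\dots,X_m)\}.$$
By (1), $K_0$ and $\mathrm{LVS}_{m,m+1}$ differ by a constant.

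**Theorem 5.2** (Classification). *Let $m\ge2$, and let $K$ be a nontrivial, proper, basis-free rule on $\mathcal D$ that uses $m+1$ draws and satisfies (4). Then there are $s\in(-1,0]$, $\beta>0$ and a function $u$ such that, for every $P\in\mathcal D$,*
$$K(P,y)=\beta K_s(P,y)+u(y)\qquad\text{for almost every }y.$$
*Conversely, $K_s$ has all these properties for every $s\in(-1,0]$.*

*Proof.* See Appendix A.3. □

An affine map $g$ multiplies differences in $K_s$ by $|\det g|^s$. So the log volume score is the only member of this family whose score differences do not depend on the basis.

### 5.2 Invariance in two different dimensions

The log volume score is basis-free in dimension $m$. Its comparisons with incoherent forecasts use the Euclidean metric of $\mathbb R^n$, and it is undefined for forecasts of dimension below $m$. Restrictions of both kinds are unavoidable.

**Theorem 5.3** (No invariance across dimensions). *Let $1\le j<l$. Let $K$ be a real-valued rule with finite expected scores on the Gaussian distributions of rank $j$ or $l$ in $\mathbb R^l$, and suppose that $K(P+a,y+a)=K(P,y)$ for all $a$. If $K$ is strictly proper, then some invertible linear map of $\mathbb R^l$ is not a symmetry.*

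*Proof.* Let $g$ fix a subspace $F$ of dimension $j$ pointwise and double every vector in $F^\perp$. Suppose that $g$ is a symmetry. By translation invariance, $a_g$ is constant. For $P$ supported on $F$ and $y\in F$ we have $K(P,y)=c_gK(P,y)+a_g$. Strict propriety implies that these scores are not all equal, so $c_g=1$ and $a_g=0$.

Let $Q$ be the standard Gaussian on $\mathbb R^l$. Then $K(gQ,gQ)=K(Q,Q)$. However, $gQ$ is a mixture of translates $Q+A$, where $A$ is Gaussian on $F^\perp$. Strict propriety gives
$$K(gQ,gQ)=\mathrm E\,K(gQ,Q+A)>\mathrm E\,K(Q+A,Q+A)=K(Q,Q),$$
a contradiction. □

The case $(j,l)=(m,n)$ shows that full invariance cannot be extended to comparisons between coherent and incoherent forecasts. The case $(j,l)=(m-1,m)$ shows that it cannot be extended to coherent forecasts of deficient rank.

## 6 Gaussian Forecasts and Score Optimisation

### 6.1 Comparison with the log score

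Strict propriety does not say how heavily a given error is penalised. For Gaussian forecasts this can be calculated. By Theorem 4.2(b), it is enough to take the bottom-level forecast to be standard normal.

**Theorem 6.1** (Gaussian divergence). *Let $N\ge m+1$. On $\mathbb R^m$ let $P$ be standard Gaussian, and let $Q$ be Gaussian with mean $\delta$ and positive definite covariance matrix $I+\Delta$. Put*
$$M(u)=\det(I+u\Delta)^{-1/2}\exp\{-\tfrac u2\,\delta'(I+u\Delta)^{-1}\delta\},$$
*and let $U$ be $1-1/N$ times a $\mathrm{Beta}(1,(N-1)/2)$ variable. The divergence of $\mathrm{LVS}_{m,N}$ is*
$$\operatorname{div}(P,Q)=\mathrm E\,\frac{1-M(U)}{U}-\tfrac12\log\det(I+\Delta).\tag{5}$$
*It tends to the Kullback–Leibler divergence $\mathrm{KL}(Q\|P)$ as $N\to\infty$. As $(\delta,\Delta)\to0$,*
$$\operatorname{div}(P,Q)=\mathrm{KL}(Q\|P)-\frac{\gamma_N}{4}\{(\operatorname{tr}\Delta)^2+2\operatorname{tr}\Delta^2\}+O\{(\|\delta\|+\|\Delta\|)^3\},\tag{6}$$
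*where $\gamma_N=(N-1)/\{N(N+1)\}$.*

*Proof.* See Appendix A.4. □

To second order, $\mathrm{KL}(Q\|P)=\frac12\|\delta\|^2+\frac14\operatorname{tr}\Delta^2$. Also $\gamma_N\le\min\{1/6,\,1/(N+2)\}$ and $(\operatorname{tr}\Delta)^2\le m\operatorname{tr}\Delta^2$. The following statements therefore hold to second order.

- Errors in the mean receive the same penalty as under the log score.
- Covariance errors with $\operatorname{tr}\Delta=0$ receive at least two thirds of that penalty. An example is a forecast that has the correct bottom-level variances but wrongly assumes independence.
- When $N\ge2m+2$, every error receives at least half of that penalty.

None of these statements depends on the conditioning of the covariance matrix.

### 6.2 Gradients for reconciliation weights

The algorithm of Panagiotelis et al. (2023) maps base draws $\hat y_i$ to $S(d+G\hat y_i)$ and differentiates an estimate of the score with respect to $(d,G)$. The estimate (2) can be used in its place. By Theorem 4.2(b), the gradient is then the same whether the bottom level or the full hierarchy is scored.

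**Theorem 6.2** (Unbiased gradients). *Suppose that the base forecast is a nonsingular Gaussian, the outcome is coherent, $G$ has rank $m$ and $N\ge m+4$. Then the partial derivatives of (2) with respect to $(d,G)$ have finite variance and are unbiased for those of $\mathrm{LVS}_{m,N}$.*

*Proof.* See Appendix A.5. □

## 7 Conclusions

For regular forecasts, one scoring rule can be strictly proper across coherent and incoherent forecasts, rank coherent forecasts independently of the basis, and be estimated without bias from an ensemble. The price is that the ensemble must have more members than there are bottom-level series. Theorem 5.1 shows that no other locally integrable estimate avoids this price.

The case $m=n$ involves no hierarchy. It gives a fair, strictly proper, affine invariant score for multivariate ensembles drawn from any regular distribution, with no assumption of normality.

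The results here are theoretical. The best choice of $N$, and the power of forecast comparisons once Monte Carlo error is included, remain to be studied on data. Count forecasts lie outside $\mathcal P_m$ and need a separate treatment. The basis-free rules that use more than $m+1$ draws also remain to be classified.

## A Theorem Proofs

### A.1 Proof of Theorem 4.2

Keep one term of (1) for a lower bound, and use $e_m(W)\le(\operatorname{tr}W)^m$ for an upper bound. This gives
$$\sum_{j=1}^m\log\operatorname{dist}\{x_{j+1},\operatorname{aff}(x_1,\dots,x_j)\}-\tfrac12\log N\ \le\ h\ \le\ m\sum_{i=1}^N\log(1+\|x_i\|).\tag{7}$$

Fix $x_1$, and draw $x_2,\dots,x_N$ independently from members of $\mathcal P_m$. Each flat in (7) has dimension at most $m-1$. Conditioning on the earlier points shows that the negative part of each term on the left has an exponential tail, uniformly in $x_1$. Each random term on the right has an exponential tail by Markov's inequality.

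It follows that every $L^p$ norm of $h$ is at most $C_p+m\log(1+\|x_1\|)$. Here $C_p$ depends only on $p$, $m$, $N$ and the constants in Definition 3.1. This proves (a) and the finiteness of $H$.

For (b), the transformed points have scatter matrix $SWS'$, and
$$e_m(SWS')=\det(W)\det(S'S).$$
Each occurrence of $h$ in (2) therefore increases by $\frac12\log\det(S'S)$, and the coefficients in (2) sum to one. The law $gP$ is regular because $g$ has an affine left inverse, which is Lipschitz and does not increase the dimension of flats.

For (c), conditioning on $Z$ shows that the laws $P_\varepsilon$ with $|\varepsilon|\le1$ are regular with common constants. The estimates formed from $X_i+\varepsilon Z_i$ converge almost surely and are bounded in $L^2$, so their expectations converge.

It remains to check the continuity of the function $T$ in the proof of Theorem 4.3. Apply (7) with $x_i=z_i$ for $i\le m$ and $x_{m+1}=x$. This shows that $h(z,\cdot)$ is bounded in $L^2(|\nu|)$, locally uniformly in $z\in\mathcal Z$. Moreover, $h(\cdot,x)$ is continuous at $z$ for every $x$ outside the $|\nu|$-null set $\operatorname{aff}(z_1,\dots,z_m)$. Continuity of $T$ follows by uniform integrability. □

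### A.2 Proof of Lemma 4.4

We first record a classical fact about logarithmic energy.

**Lemma A.1.** *Let $\alpha\ge0$, let $\Pi$ be a linear map, and let $\nu$ be a finite signed measure of total mass zero. If*
$$\iint\log\{\alpha+\|\Pi(x-w)\|^2\}\,d\nu(x)\,d\nu(w)$$
*converges absolutely, then it is at most zero, with equality only if $\Pi\nu=0$.*

*Proof.* We use the formula
$$\log v=\int_0^\infty(e^{-t}-e^{-tv})\,\frac{dt}t,\tag{8}$$
whose integrand has constant sign. By Fubini's theorem, the double integral equals
$$-\int_0^\infty e^{-t\alpha}\ \mathrm E\Big|\int e^{i\xi_t'\Pi x}\,d\nu(x)\Big|^2\,\frac{dt}t,$$
where $\xi_t$ is centred Gaussian with covariance matrix $2tI$. This is nonpositive, and it vanishes only if the Fourier transform of $\Pi\nu$ does. □

**Reduction to fixed points.** For $0<\varepsilon\le1$ put $h_\varepsilon=\frac12\log e_m(W+\varepsilon I)$. Then $h\le h_\varepsilon\le h_1$, both bounds are integrable, and $h_\varepsilon\to h$. By dominated convergence it suffices to prove
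$$\iint h_\varepsilon(x,w,z_1,\dots,z_r)\,d\nu(x)\,d\nu(w)\le0\tag{9}$$
for fixed $z_1,\dots,z_r$, where $r=N-2$.

If $r=0$, then $m=1$ and $e_1(W+\varepsilon I)=n\varepsilon+\frac12\|x-w\|^2$, so Lemma A.1 applies. Assume from now on that $r\ge1$, and move the origin to the mean of the $z_i$. Then
$$W+\varepsilon I=A+VCV',$$
where
$$A=\varepsilon I+\sum_{i=1}^rz_iz_i',\qquad V=(x\ \ w),\qquad C=I_2-\frac1N\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

**A rank-two update.** For a set $B$ of $m$ coordinates, let $A_B$ be the corresponding principal submatrix and $V_B$ the corresponding rows of $V$. Put $\Gamma_B=V_B'A_B^{-1}V_B$. For any symmetric $2\times2$ matrix $J$,
$$\det(A_B+V_BJV_B')=\det A_B\,\{1+\operatorname{tr}(J\Gamma_B)+\det J\det\Gamma_B\}.$$
Summing over $B$ gives
$$\frac{e_m(A+VJV')}{e_m(A)}=1+\operatorname{tr}(JV'LV)+\kappa(x,w)\det J.\tag{10}$$
Here $L$ and $\kappa(x,w)$ are the averages, with weights $\det A_B/e_m(A)$, of $A_B^{-1}$ (padded with zeros) and of $\det\Gamma_B$. In particular, $L$ is positive semidefinite and $\kappa(x,x)=0$. Write $q(x)=x'Lx$.

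The function $e_m^{1/m}$ is concave on positive definite matrices (Marcus and Lopes, 1957), so $\log e_m$ is concave too. Minus its Hessian at $A$ is therefore a positive semidefinite bilinear form $\langle\cdot,\cdot\rangle_A$ on symmetric matrices. Take $J=\operatorname{diag}(\sigma_1,\sigma_2)$ in (10), and differentiate the logarithm in $\sigma_1$ and $\sigma_2$ at zero. The result is
$$\langle xx',ww'\rangle_A=q(x)q(w)-\kappa(x,w).\tag{11}$$
In particular, $\langle xx',xx'\rangle_A=q(x)^2$.

**Factorisation.** Now take $J=C$, which has determinant $r/N$. Substitute (11) into (10), multiply by $rN$, and use $rN=(r+1)^2-1$. With $p(x)=r+1+rq(x)$, we obtain
$$rN\,\frac{e_m(W+\varepsilon I)}{e_m(A)}=p(x)p(w)-\{1+2r\,x'Lw+r^2\langle xx',ww'\rangle_A\}.$$
The expression in braces is the inner product of $\chi(x)$ and $\chi(w)$, where
$$\chi(x)=\big(1,\ \sqrt{2r}\,L^{1/2}x,\ r\,xx'\big).$$
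The last component carries the form $\langle\cdot,\cdot\rangle_A$, with its null space factored out. By (11),
$$\|\chi(x)\|^2=1+2rq(x)+r^2q(x)^2=\{p(x)-r\}^2.$$
So $\psi=\chi/p$ satisfies $\|\psi(x)\|=1-r/p(x)<1$, and
$$e_m(W+\varepsilon I)=\frac{e_m(A)}{rN}\;p(x)\,p(w)\,\{1-\langle\psi(x),\psi(w)\rangle\}.\tag{12}$$

Take logarithms in (12). Terms that depend on at most one of $x$ and $w$ integrate to zero, because $\nu$ has mass zero. Expanding the remaining logarithm shows that the left side of (9) equals
$$-\frac12\sum_{j=1}^\infty\frac1j\,\Big\|\int\psi(x)^{\otimes j}\,d\nu(x)\Big\|^2\le0.$$
Summation and integration may be interchanged because
$$\sum_{j\ge1}\frac{|\langle\psi(x),\psi(w)\rangle|^j}{j}\le-\log\{1-\|\psi(x)\|\}\le\log\{2+q(x)\},$$
which is integrable with respect to $|\nu|$. □

### A.3 Proof of Theorem 5.1 and Theorem 5.2

Steps 1 and 2 use only the hypotheses of Theorem 5.1.

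**Step 1: normalisation.** The symmetries form a group. By nontriviality, some difference $K(P,y)-K(P^*,y)$ is nonzero. Hence $c_g$ is unique and $g\mapsto c_g$ is a homomorphism.

If $g$ is an aggregation map, translation by $(g-I)y$ is the commutator of $g$ with translation by $y$. These translations generate all translations, so $c_g=1$ for every translation.

It follows that $u(y)=K(P+y,y)-K(P,0)$ does not depend on $P$. This function is measurable, and it is locally bounded by (4). Subtracting it from $K$ and $k$ preserves all the hypotheses and makes $K(P,y)=K(P-y,0)$. After this normalisation every $a_g$ is constant. The formula
$$\rho(g)(t)=c_gt+a_g$$
then defines a homomorphism from the symmetries to the increasing affine maps of $\mathbb R$. It is trivial on translations. It is also trivial on elements of finite order, since the identity is the only increasing affine map of finite order.

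**Step 2: the entropy has degree at most $N$.** Expected losses computed from samples are polynomials in the forecast, a fact also exploited by Kimpara et al. (2023). Put $\Phi(P)=K(P,P)$. Then $\Phi(P)=\int\bar k\,dP^{\otimes(N+1)}$, where $\bar k$ is the symmetrisation of $k$ in all $N+1$ arguments.

For $P,Q\in\mathcal D$ let $\nu=Q-P$, $P_t=P+t\nu$ and $\phi(t)=\Phi(P_t)$. Propriety gives
$$\phi(t^*)\le\phi(t)+(t^*-t)K(P_t,\nu)\qquad\text{for }t,t^*\in[0,1].$$
Thus $\phi$ is concave and $\phi'(t)=K(P_t,\nu)$ on $(0,1)$. The equality extends to $[0,1]$ because both sides are polynomials. Consequently,
$$K(P,Q)=\phi(0)+\phi'(0),\qquad K(P_t,P)=\phi(t)-t\phi'(t).\tag{13}$$

The left side of the second identity has degree at most $N$ in $t$. Comparing coefficients of $t^{N+1}$ gives $\int\bar k\,d\nu^{\otimes(N+1)}=0$. So when $\Phi(Q)$ is expanded about one fixed $P$, the term of degree $N+1$ vanishes. Therefore
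$$\Phi(Q)=\int\zeta\,dQ^{\otimes N}\qquad\text{for all }Q\in\mathcal D,$$
for some symmetric, locally integrable function $\zeta$.

By polarisation, $\Phi$ determines such a function almost everywhere. Since $\Phi(gQ)=\rho(g)\{\Phi(Q)\}$, each symmetry satisfies
$$\zeta(gx_1,\dots,gx_N)=\rho(g)\{\zeta(x_1,\dots,x_N)\}\quad\text{almost everywhere.}\tag{14}$$
By (13) and nontriviality, $\zeta$ is not almost everywhere constant.

**Step 3: the lower bound.** The aggregation maps generate $SL_m(\mathbb Z)$. This group is generated by copies of $SL_2(\mathbb Z)$, and hence by elements of finite order, so $\rho$ is trivial on it. By (14), $\zeta$ agrees almost everywhere with an $SL_m(\mathbb Z)$-invariant function of the $N-1$ differences $x_i-x_1$.

Suppose that $N\le m$. Almost every $(N-1)$-tuple of vectors is linearly independent. The group $SL_m(\mathbb R)$ acts transitively on the independent tuples, with a closed noncompact stabiliser. By Moore's ergodicity theorem (Moore, 1966), $SL_m(\mathbb Z)$ acts ergodically on the quotient of $SL_m(\mathbb R)$ by any closed noncompact subgroup. Hence $\zeta$ is almost everywhere constant, a contradiction. This proves Theorem 5.1.

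**Step 4: the form of $\zeta$.** Now let $N=m+1$, and let every invertible affine map be a symmetry. Every nontrivial elementary shear is conjugate to an aggregation map, so $\rho$ is trivial on $SL_m(\mathbb R)$. It is trivial on reflections too. Thus $\rho(g)=\rho_0(|\det g|)$ for a homomorphism $\rho_0$ defined on $(0,\infty)$.

The map $\rho_0$ is measurable, because $\rho(g)$ is determined by $\Phi(gP)$ for two forecasts $P$ with different values of $\Phi$. It is therefore continuous. So either
$$\rho_0(v)(t)=t+\lambda\log v\qquad\text{or}\qquad\rho_0(v)(t)=t_0+v^s(t-t_0)$$
for suitable constants.

By Fubini's theorem there is an affinely independent tuple $x^*$ at which (14) holds for almost every $g$. The map $g\mapsto gx^*$ is a linear isomorphism from the space of affine maps onto $(\mathbb R^m)^{m+1}$, and $|\det g|=D(gx^*)/D(x^*)$. It follows that
$$\zeta=\alpha+\beta f_s(D)\quad\text{almost everywhere}$$
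for some $s$, $\alpha$ and $\beta\ne0$. With all vertices but one fixed, $D$ is a multiple of the distance from the last vertex to a hyperplane. Local integrability therefore forces $s>-1$.

**Step 5: positive exponents are impossible.** Suppose that $s>0$. Mix the uniform distributions on small balls about the vertices of a nondegenerate simplex, with weights $(1-mt,t,\dots,t)$. As the balls shrink, $\Phi$ converges to
$$\alpha+\beta^*\,t^m(1-mt),\qquad 0\le t\le1/m,$$
for some $\beta^*\ne0$. This limit must be concave. But for $m\ge2$ its second derivative changes sign at $t=(m-1)/\{m(m+1)\}$. Hence $s\le0$.

By (13), $K(P,Q)=\alpha+\beta K_s(P,Q)$ for all $P,Q\in\mathcal D$. Restoring the function removed in Step 1 gives the stated formula, apart from the sign of $\beta$.

**Step 6: the converse and the sign.** Let $-1<s\le0$. The rule $K_s$ is basis-free because $D(gx)=|\det g|D(x)$. It uses $m+1$ draws, and it satisfies (4) because $D$ is a product of successive distances to proper flats. For $s=0$ it is strictly proper by Theorem 4.3.

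For $s<0$, raise (12) to the power $s/2$. The power series of $(1-t)^{s/2}$ has nonnegative coefficients, so
$$\iint e_m(W+\varepsilon I)^{s/2}\,d\nu(x)\,d\nu(w)\ge0$$
whenever $\nu$ is a difference of two members of $\mathcal D$. Integrate over the remaining points and let $\varepsilon\to0$, using (1) and dominated convergence. Division by $s$ gives Lemma 4.4 on $\mathcal D$, with $f_s(D)$ in place of $h$. Identity (3) then shows that $K_s$ is proper.

If $K_s$ were trivial, its entropy $\mathrm Ef_s(D)$ would be affine under mixing. The uniform law on $[0,2]^m$ is a mixture of translates of the uniform law on $[0,1]^m$, so the two would have the same entropy. In fact their entropies are nonzero and have ratio $2^{ms}\ne1$. Thus $K_s$ is nontrivial.

Finally, the divergence of $K$ is $\beta$ times that of $K_s$. Both are nonnegative and neither is identically zero, so $\beta>0$. □

### A.4 Proof of Theorem 6.1

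By the change of basis formula for $h$, we have $H(Q^N)=H(P^N)+\frac12\log\det(I+\Delta)$. Hence
$$\operatorname{div}(P,Q)=N\{H(Q,P^{N-1})-H(P^N)\}-\tfrac12\log\det(I+\Delta).$$

Put $\omega=1-1/N$. The scatter matrix of one draw from $Q$ and $N-1$ draws from $P$ is distributed as $ZZ'+vv'$. Here $Z$ is an $m\times(N-2)$ standard Gaussian matrix, and $v$ is an independent Gaussian vector with mean $\sqrt\omega\,\delta$ and covariance matrix $I+\omega\Delta$.

Condition on $v$ and rotate it onto the last coordinate axis. The determinant is then the Gram determinant of the first $m-1$ rows of $Z$, multiplied by
$$Y=\chi^2_{N-m-1}+\|v\|^2,$$
where the summands are independent and $\chi^2_0=0$. The law of the first factor does not depend on $Q$. When $Q=P$, the second factor is $Y_0\sim\chi^2_{N-1}$.

With $u=2t/(1+2t)$, a Gaussian integral gives
$$\mathrm Ee^{-tY}=(1-u)^{(N-1)/2}M(\omega u),\qquad\frac{dt}t=\frac{du}{u(1-u)}.$$
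By (8),
$$N\{H(Q,P^{N-1})-H(P^N)\}=\frac N2(\mathrm E\log Y-\mathrm E\log Y_0)=\frac N2\int_0^1(1-u)^{(N-3)/2}\,\frac{1-M(\omega u)}u\,du.$$
Since $N\omega=N-1$, this is the expectation in (5).

The function $\{1-M(u)\}/u$ extends continuously to $[0,1]$, with value $\frac12(\operatorname{tr}\Delta+\|\delta\|^2)$ at zero. As $N\to\infty$ we have $U\to0$ in probability, so (5) tends to
$$\tfrac12\{\operatorname{tr}\Delta+\|\delta\|^2-\log\det(I+\Delta)\}=\mathrm{KL}(Q\|P).$$
Finally, uniformly in $u\in(0,1]$,
$$\frac{1-M(u)}u=\tfrac12(\operatorname{tr}\Delta+\|\delta\|^2)-\frac u8\{(\operatorname{tr}\Delta)^2+2\operatorname{tr}\Delta^2\}+O\{(\|\delta\|+\|\Delta\|)^3\}.$$
Since $\mathrm EU=2\gamma_N$, this proves (6). □

### A.5 Proof of Theorem 6.2

By Theorem 4.2(b) we may work at the bottom level. Each occurrence of $h$ in (2) equals $\frac12\log\det(BB')$, where $B$ is a centred $m\times N$ data matrix that is affine in $(d,G)$. If $\dot B$ is a partial derivative of $B$, the corresponding derivative of $h$ is bounded in absolute value by
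$$\{\operatorname{tr}(BB')^{-1}\}^{1/2}\,\|\dot B\|_F.$$
The second factor has moments of all orders.

The matrix $BB'$ dominates the scatter matrix of $N-1$ of the reconciled draws. That matrix is Wishart with $N-2$ degrees of freedom and scale $G\hat\Sigma G'$, where $\hat\Sigma$ is the base covariance matrix. Each diagonal entry of its inverse is the corresponding entry of $(G\hat\Sigma G')^{-1}$ divided by a $\chi^2_{N-m-1}$ variable. Since $N-m-1\ge3$, the first factor above has moments of every order below three. By Hölder's inequality, the derivative is bounded in $L^{5/2}$, locally uniformly in $(d,G)$. This proves that the variance is finite.

Along a short parameter segment the derivative is almost surely integrable, by Fubini's theorem. The polynomial $\det(BB')$ therefore has no zero on the segment, and each difference quotient of $h$ is an average of its derivative. By Jensen's inequality the difference quotients are bounded in $L^{5/2}$. They are thus uniformly integrable, so differentiation and expectation may be interchanged. □
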